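# Progressive Factorization of Return Distributions: the Price of Never Undoing a Split

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Entropy (Max-Ent) policy evaluation can drive representation learning by splitting the state space one block at a time. Such a *progressive factorization* never revises a split, whereas the best aggregations of different sizes need not be nested. We determine the exponent of the resulting loss. For every $\varepsilon>0$ and every $N$, a polynomial-time algorithm builds one progressive factorization that competes with all aggregations of at most $N$ blocks. With $O_\varepsilon(M)$ blocks, its Kullback-Leibler bias is at most $O_\varepsilon((\log N)^{1/2+\varepsilon})$ times the sum of $1/N$ and the best bias achievable with $M$ blocks. The guarantee does not depend on the number of states, the number of return values, or any bound on likelihood ratios. We also construct decision processes in which every progressive factorization loses a factor $\Omega(\sqrt{\log N})$, even with any constant multiple of the number of blocks and unlimited computation. The exponent $1/2$ is therefore optimal.

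## 1 Introduction

Distributional Reinforcement Learning [Bellemare et al., 2023] estimates the law of the return from each state. These laws also suggest a representation, since states with similar laws can share a prediction. Zamboni et al. [2023] turned this idea into a method. They evaluate a policy by Max-Ent estimation over a state aggregation, and they refine the aggregation until the decrease in bias no longer pays for the increase in variance. Their analysis bounds the error of a given aggregation. It does not compare the aggregations reached by splitting with the best ones available, and they leave the trade-off along successive factorizations to future work.

Structural Risk Minimization can only select among the models it is offered, so the first question concerns the search space:

Q1: *Does every decision process admit a single sequence of splits that is close to optimal at every size?*

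For metric objectives such as $k$-means, nested partitions lose only a constant factor [Plaxton, 2006, Lin et al., 2010]. Those proofs use the triangle inequality, which the Kullback-Leibler (KL) divergence violates by an unbounded factor. The second question concerns computation:

Q2: *Can a sequence with nearly the best possible guarantee be found efficiently?*

Section 3 answers both questions with an algorithm that loses a factor $(\log N)^{1/2+\varepsilon}$ in bias and a constant factor in size. Section 4 shows that no sequence of splits can improve the exponent. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Distributions of Returns

Fix a finite Markov decision process (MDP), a policy, and an initial distribution $\mu$ with support $\mathcal S$. We call $\mu(B)$ the *mass* of a set $B$ of states. Returns are recorded in a finite set $\mathcal G$ of bins, which may be arbitrarily fine. Let $p_s\in\Delta(\mathcal G)$ be the law of the return from $s$, and let $\eta(s,g)=\mu(s)p_s(g)$ be the law of the pair $(S,G)$.

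Logarithms are natural. We use the Hellinger metric $h(p,q)=\|\sqrt p-\sqrt q\|_2$. Its square is convex in each argument and is at most $KL(p\|q)$.

### 2.2 Maximum Entropy with State Aggregation

An *aggregation* is a partition $\mathcal P$ of $\mathcal S$. We use fully distributional features: the indicators of $\{s\in B,\ g=x\}$ for $B\in\mathcal P$ and $x\in\mathcal G$, together with the indicators of single states. Since conditioning reduces entropy, the Max-Ent solution is
$$\eta_{\mathcal P}(s,g)=\mu(s)p_B(g)\quad (s\in B),\qquad p_B=\frac{1}{\mu(B)}\sum_{s\in B}\mu(s)p_s .$$
Its *bias* is
$$L(\mathcal P)=KL(\eta\|\eta_{\mathcal P})=\sum_{B\in\mathcal P}\min_q\sum_{s\in B}\mu(s)KL(p_s\|q).\tag{1}$$
This is the mutual information between $S$ and $G$ given the block of $S$, so refinement never increases it. If $\eta$ is an empirical law, $L(\mathcal P)$ is the empirical negative log-likelihood up to an additive constant. We write $L^*_M$ for the least bias of an aggregation with at most $M$ blocks.

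### 2.3 Progressive Factorizations

**Definition 1.** A *progressive factorization* is a sequence $\mathcal P_1=\{\mathcal S\},\mathcal P_2,\dots,\mathcal P_{|\mathcal S|}$ in which each aggregation comes from the previous one by splitting one block in two. For $k>|\mathcal S|$ we set $\mathcal P_k=\mathcal P_{|\mathcal S|}$.

## 3 A Near-Optimal Progressive Factorization

### 3.1 Bias Bound

**Theorem 1** (Upper Bound). *For every $\varepsilon>0$ there is an integer $K$ with the following property. Given any $\eta$ and any $N\ge2$, Algorithm 1 returns a progressive factorization such that, with probability at least $1/2$,*
$$L(\mathcal P_{KM})\le K(\log N)^{1/2+\varepsilon}\Big(L^*_M+\frac1N\Big)\qquad\text{for all }M\le N\text{ simultaneously.}\tag{2}$$
*Its expected number of arithmetic and sampling operations is polynomial in $|\mathcal S|$, $|\mathcal G|$ and $N$.*

The user chooses $N$, which sets the largest size and the finest accuracy of interest. It can be far smaller than $|\mathcal S|$.

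The theorem transfers directly to model selection. On the event (2), every nondecreasing variance penalty satisfies
$$\min_k\big\{L(\mathcal P_k)+\mathrm{pen}(k)\big\}\le\min_{M\le N}\Big\{K(\log N)^{1/2+\varepsilon}\big(L_M^*+\tfrac1N\big)+\mathrm{pen}(KM)\Big\}.$$
One sequence therefore serves all sample regimes, and penalties proportional to $k$ or $\sqrt k$ grow only by a constant factor.

### 3.2 The Algorithm

Fix an integer $v\ge\max\{2,3/(2\varepsilon)\}$. We assume that $N$ is large in terms of $v$. Otherwise we run the algorithm with a larger $N$, which only changes $K$. Set
$$\Lambda=\log N,\quad \rho=\Lambda^{1/(2v)},\quad R=\rho^v=\sqrt\Lambda,\quad \delta_j=\rho^jN^{-3},\quad \alpha_j=\delta_{j+v}=R\delta_j,$$
$$D=80v,\qquad T=4D\cdot5^v,\qquad n_l=\lceil 1/(\rho\delta_l)\rceil .$$
Let $J$ be the first index with $\delta_J\ge N$, so that $J\le\Lambda$.

**Labels.** For $p\in\Delta(\mathcal G)$, let $P_l[p]$ be the law of a string whose length is uniform on $\{0,\dots,n_l-1\}$ and whose letters are i.i.d. from $p$. We draw these strings with shared randomness, so that nearby laws tend to receive the same string.

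For each $l\ge1$ and $r\in[T]$, take an independent unit-rate Poisson process of triples (string $t$, positive height, positive time). Let $\tau_{l,r}(p)$ be the string of the earliest triple whose height is below $P_l[p](t)$. Write $\tau_l(p)=(\tau_{l,r}(p))_{r\in[T]}$.

**Closeness.** The algorithm builds increasingly coarse partitions $\Pi_j$, whose blocks we call *nodes of level $j$*. For $j\le0$, $\Pi_j$ consists of singletons. Let $\Pi_j(s)$ be the node containing $s$. Define
$$\sigma_l(s)=\tau_l(p_x),\qquad x=\text{the first state of }\Pi_{l-v}(s)\text{ in a fixed enumeration.}$$
States $s,s'$ are *$j$-close* if $h(p_s,p_{s'})\le2\sqrt{\alpha_j}$ and, for every $l\in[j,j+v)$, the vectors $\sigma_l(s)$ and $\sigma_l(s')$ differ in at most $2D$ coordinates. This definition uses only partitions of level below $j$.

---

**Algorithm 1** Progressive Factorization by Shared Return Samples

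1. For $j=1,\dots,J$, form the graph $\Gamma_j$ on $\Pi_{j-1}$ in which two nodes are adjacent if they contain a $j$-close pair. Until all vertices are assigned, repeat:
   - Choose a vertex $x$, assigned or not, that maximizes the total mass of unassigned vertices within distance $1$ of $x$. These vertices form the *seed*.
   - Assign all unassigned vertices within distance $2$ of $x$ to a new node of $\Pi_j$. Distances always refer to the whole graph $\Gamma_j$.
2. List the states depth-first in the resulting tree, visiting children by decreasing mass.
3. For $i=0,\dots,\lceil\log_2|\mathcal S|\rceil$, find by dynamic programming a partition $\mathcal I_i$ of this list into at most $2^i$ intervals with least bias.
4. Insert the cut points of $\mathcal I_0,\mathcal I_1,\dots$ one at a time, skipping repetitions, and return the resulting sequence.

---

Once $\delta_j\ge1$, all relevant strings are empty and all states are $j$-close. Thus $\Pi_j=\{\mathcal S\}$, and the tree has a root.

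Only triples below $\sum_sP_l[p_s]$ need to be simulated, and each state accepts such a triple with probability $1/|\mathcal S|$. Strings have length at most $N^3$. This proves the claim about running time.

### 3.3 Proof Sketch

Interval partitions can be nested at a constant cost in size by pooling their cut points. It is therefore enough to find one ordering that has a good interval partition of every size.

The exponent comes from balancing two costs. Consider an optimal block whose states lie at divergence about $\alpha$ from its center. A string of $n$ sampled returns predicts the next return with error about $\alpha+\Lambda/n$. Grouping states by their strings, however, breaks the block into about $e^{n\alpha}$ fragments. Merging that many fragments at squared Hellinger distance $\alpha$ costs about $n\alpha^2$. At $n=\sqrt\Lambda/\alpha$, both costs are about $\alpha\sqrt\Lambda$.

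The main difficulty is doing this at all scales in one tree. Coarse labels must be fixed early enough to guide the fine merges, but they must not scatter the fine blocks. We therefore fix each label $v$ levels before its own scale, repeat it $T$ times, and tolerate a few disagreements. A packing argument then shows that the relevant part of the tree consists of $O(M)$ special nodes joined by simple chains. Each chain needs only a constant number of intervals.

## 4 The Exponent Cannot Be Improved

**Theorem 2** (Lower Bound). *There is an absolute constant $c_0>0$ with the following property. For all integers $K\ge1$ and $N\ge(2K)^{27}$, there is a one-step MDP, with $\mu$ uniform on at most $N$ states, in which every progressive factorization satisfies*
$$L(\mathcal P_{KM})\ge c_0\sqrt{\frac{\log N}{\log(2K)}}\Big(L_M^*+\frac1N\Big)\qquad\text{for some }M\le N.$$

Thus even polylogarithmically many extra blocks per optimal block do not lower the exponent. A constant loss in bias would require $K=N^{\Omega(1)}$.

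**MDP Instance Design.** A state is a line in a finite plane together with one of its points. The return usually gives a weak signal about the line and occasionally reveals the point. A good small aggregation keeps information about the point, while a good large one groups states by line. Appendix C shows that no sequence of splits can do both.

## 5 Discussion

### 5.1 Related Works

**Return-Based Representations.** Progressive factorization and its Max-Ent objective are due to Zamboni et al. [2023]. Their algorithm uses one mean-return feature per block, whereas we use the whole return histogram, which their general framework allows. Liu et al. [2021] learn abstractions that merge states with equal binned return laws. Neither work compares nested aggregations with unconstrained ones.

**Clustering under KL Divergence.** For a single size, minimizing (1) is information-theoretic clustering. Chaudhuri and McGregor [2008] give an $O(\log|\mathcal S|)$ approximation for equal weights by comparing KL with metric divergences. Ackermann et al. [2010] give approximation schemes when probabilities are bounded below. Cicalese and Laber [2018] approximate conditional entropy, which does not give a multiplicative guarantee for (1). These results use exactly $M$ blocks and treat one size. Theorem 1 uses $KM$ blocks and an additive $1/N$, and treats all sizes in one nested sequence.

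**Hierarchies.** Constant-factor hierarchies are known for metric objectives [Dasgupta and Long, 2005, Plaxton, 2006, Lin et al., 2010]. Arutyunova and Röglin [2022] determine the exact constants for radius and diameter. Theorem 2 shows that no such constant exists for KL. The agglomerative information bottleneck [Slonim and Tishby, 1999] builds a hierarchy for (1) greedily. Successive refinement [Equitz and Cover, 1991, Yang et al., 2017] asks a related question for long block codes.

### 5.2 Conclusions and Future Works

When a constant factor in size is allowed, the price of never undoing a split has exponent exactly $1/2$ in $\log N$, and an efficient algorithm approaches it. A factor $(\log N)^\varepsilon$ remains between the two bounds, and our constants are far from practical. The algorithm takes exact or empirical return laws as input, so the result concerns approximation and is not a sample-complexity bound. Whether comparable guarantees hold for a few moment features per block remains open.

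# A Proof of Theorem 1

Constants in $O(\cdot)$ depend only on $v$. For a nonnegative random variable $X$ and a number $a$, we write $X\preceq a$ if $X\le O(a)+E$ for some $E\ge0$ with $\mathbb E E=O(\Lambda^{-3}a)$. In that case $\mathbb EX=O(a)$, and Markov's inequality gives $X=O(a)$ with probability $1-O(\Lambda^{-3})$.

**Origin of the Ingredients.** Several tools are standard:

- Shared sampling follows Kleinberg and Tardos [2002] and Li and El Gamal [2018].
- Choosing a densest neighborhood and removing a larger one follows Charikar et al. [2001].
- The predictor in Lemma 2(c) is the Bayesian mixture used by Yang and Barron [1999].
- The counting over nested nets is the usual argument for net-trees [Har-Peled and Mendel, 2006].
- Lemma 6(a) is a variant of the classical comparison between KL and Hellinger under bounded likelihood ratios.

The contribution here is the construction with advance, error-tolerant labels, and its analysis across all sizes in Lemmas 3 to 5.

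## Initial Step: the Tree and the Labels

A *$j$-clique* is a set of pairwise $j$-close states. We identify a state with its law when measuring Hellinger distances.

**Lemma 1.** *For every outcome of the labels and every $1\le j\le J$:*

*(a) Two states of a node of $\Pi_j$ are within distance $9\sqrt{\alpha_j}$, and their vectors $\sigma_j$ differ in at most $T/2$ coordinates.*

*(b) The states of a $j$-clique that lie in nodes of $\Pi_j$ of mass below $y$ have total mass at most $y$.*

*(c) If a set $X$ is covered by $j$-cliques $Q_i$, then at most $2\sum_i\min\{1,\mu(Q_i)/y\}$ nodes of $\Pi_j$ lie inside $X$ and have mass at least $y$.*

*(d) Suppose a $j$-clique $Q$ lies within $3\sqrt{\delta_j}$ of a law $c$ and carries more than half the mass of the states within $7\sqrt{\alpha_j}$ of $c$. Then $Q$ lies in a single node of $\Pi_j$.*

*Proof.* (a) Two children of a node are joined in $\Gamma_j$ by a path with at most five vertices and four edges. By induction, the diameter is at most $45\sqrt{\alpha_{j-1}}+8\sqrt{\alpha_j}\le9\sqrt{\alpha_j}$.

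The vector $\sigma_j$ is constant on nodes of level $j-v$, and it enters the definition of closeness at each later level up to $j$. Each such level turns a bound $d$ on its Hamming diameter into $5d+8D$. After at most $v$ levels, the bound is below $2D\cdot5^v=T/2$.

For the other parts, note that the vertices meeting a clique are pairwise adjacent. This gives two facts:

1. At every step, the seed has at least the unassigned mass of any clique.
2. If the seed meets a clique, the whole clique is assigned by the end of that step.

(b) Apply the first fact at the first step that creates a node of mass below $y$.

(c) By the second fact, each clique meets at most one seed. Hence at most $\sum_i\min\{1,\mu(Q_i)/y\}$ of the nodes in question have a seed of mass at least $y$. From the first step with a smaller seed onward, every clique has unassigned mass below $y$. The remaining nodes in question therefore have total mass at most $\sum_i\min\{y,\mu(Q_i)\}$.

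(d) Consider the first step that assigns a vertex meeting $Q$. Its seed has mass at least $\mu(Q)$ and lies within graph distance $3$ of that vertex. Its states are therefore within
$$3\sqrt{\delta_j}+36\sqrt{\alpha_{j-1}}+6\sqrt{\alpha_j}\le7\sqrt{\alpha_j}$$
of $c$. So the seed meets $Q$, and all of $Q$ is assigned in this step. ∎

Let $\mathcal F_j$ be generated by the Poisson processes with index $l<j$. It determines $\Pi_i$ for all $i\le j-v$.

For a law $c$, let $Q_j(c)$ be the set of states $s$ such that $h(p_s,c)\le3\sqrt{\delta_j}$ and, for every $l\in[j,j+v)$, the vector $\sigma_l(s)$ differs from $\tau_l(c)$ in at most $D$ coordinates. This set is a $j$-clique.

**Lemma 2.** *The following hold for deterministic choices of laws, states and levels.*

*(a) If $h(p_s,c)\le3\sqrt{\delta_j}$, then $\Pr[s\notin Q_j(c)\mid\mathcal F_j]=O(\Lambda^{-20})$.*

*(b) Let $j<u\le j+v$ and $b=\delta_u/\delta_j$. Let $A$ be a set of states with $KL(p_s\|c)\le\delta_u$. There are $e^{O(b)}$ random $j$-cliques whose union misses each given $s\in A$ with probability $O(\Lambda^{-20})$.*

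*(c) Given at most $N$ laws $c_i$, there are laws $f_t$, indexed by strings, with the following property. If $\min_iKL(p_s\|c_i)\le\delta_u$ and $l\le u-v$, then with probability $1-O(\Lambda^{-20})$, all but at most $D$ coordinates $t$ of $\sigma_l(s)$ satisfy $KL(p_s\|f_t)\le\rho^2R\delta_u$.*

*Proof.* The label $\tau_{l,r}(p)$ has law $P_l[p]$. The labels of $p$ and $q$ agree whenever the earliest triple below either graph lies below both. Total variation is at most $h$, and $h^2$ is subadditive over products. Therefore
$$\Pr[\tau_{l,r}(p)\ne\tau_{l,r}(q)]\le2\,TV(P_l[p],P_l[q])\le\frac{2h(p,q)}{\sqrt{\rho\delta_l}}.\tag{3}$$

The state that defines $\sigma_l(s)$ is $\mathcal F_l$-measurable and lies within $9\sqrt{\alpha_{l-v}}=9\sqrt{\delta_l}$ of $s$. Given $\mathcal F_l$, each coordinate of $\sigma_l(s)$ thus differs from that of $\tau_l(p_s)$ with probability $O(\rho^{-1/2})$.

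The $T$ coordinates are conditionally independent. If each fails some test with probability $O(\rho^{-1/2})$, then more than $D$ fail with probability $O(\rho^{-D/2})=O(\Lambda^{-20})$. It remains to check one coordinate in each case.

(a) For $l\ge j$, the defining state is within $12\sqrt{\delta_l}$ of $c$. Apply (3).

(b) Fix $l\in[j,j+v)$ and $r$. List the strings of the first $\lceil e^{2b}\rceil$ triples below $e^bP_l[c]$.

For $s\in A$ we have $KL(P_l[p_s]\|P_l[c])\le b/\rho$, and the negative part of a log-likelihood ratio has mean at most $1$. Since $b\ge\rho$, the string $t=\tau_{l,r}(p_s)$ violates $P_l[p_s](t)\le e^bP_l[c](t)$ with probability at most $2/\rho$. When the inequality holds, the chosen triple lies below $e^bP_l[c]$.

All earlier triples in that region lie above $P_l[p_s]$. The process there is independent of the chosen time, which has mean $1$, so their expected number is at most $e^b$. Hence $t$ is unlisted with probability at most $2/\rho+e^{-b}$.

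There are $e^{O(b)}$ ways to choose one listed string for each pair $(l,r)$. For each choice, take the states of $A$ that match it in all but at most $D$ coordinates for every $l$. They form a $j$-clique, because $2\sqrt{\delta_u}\le2\sqrt{\alpha_j}$.

(c) Let $f_t$ be the posterior predictive law after observing $t$, under the uniform prior on the $c_i$. Define it arbitrarily on strings of probability zero. By the chain rule, with $n=n_l$,
$$\mathbb E_{t\sim P_l[p_s]}KL(p_s\|f_t)=\frac1nKL\big(p_s^{\otimes n}\,\big\|\,\mathrm{avg}_i\,c_i^{\otimes n}\big)\le\delta_u+\rho\Lambda\delta_l\le2\rho R\delta_u .$$
Markov's inequality bounds the failure probability by $2/\rho$. ∎

## Intermediate Step: Comparison with an Optimal Aggregation

Fix $M\le N$. If $L_M^*>\Lambda$, every aggregation has bias at most $L_1^*\le L_M^*+\log M\le2L_M^*$. We may therefore assume $L_M^*\le\Lambda$.

Fix an optimal aggregation, with blocks $C$ and centers $p_C$. For $s\in C$, define
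$$\ell_s=KL(p_s\|p_C),\qquad u(s)=\min\{j:\delta_j\ge\ell_s+1/N\},\qquad \kappa=\frac{\rho(L_M^*+1/N)}{M}.$$
Then $u(s)>2v$ and
$$\sum_s\mu(s)\delta_{u(s)}\le M\kappa.\tag{4}$$

**Heavy nodes.** Put $m_j=\kappa/\delta_j$. A node of level $j$ is *heavy* if its mass is at least $m_j$, and *light* otherwise. Parents of heavy nodes are heavy. Let $j(s)$ be the first level at which the node of $s$ is heavy. Since $N^{-2}\le\kappa\le\rho(\Lambda+1)$, we have $1\le j(s)\le J-3v$.

The *deficit* measures how far a node is from being heavy:
$$d_j(s)=1+\min\Big\{\Lambda,\ \log\frac{m_j}{\mu(\Pi_j(s))}\Big\}\ \text{ if }j<j(s),\qquad d_j(s)=0\ \text{ otherwise.}$$
If a set $A$ is covered by $n$ $j$-cliques, Lemma 1(b) gives
$$\sum_{s\in A}\mu(s)d_j(s)\le\min\{\mu(A),nm_j\}+\int_0^\infty\min\{\mu(A),nm_je^{-t}\}\,dt.\tag{5}$$
For $n=1$, the right side is at most $3m_j\min\{1,\sqrt{\mu(A)/m_j}\}$.

**Active blocks.** Let $C^j=\{s\in C:u(s)\le j\}$, and let $k(C)$ be the first $j$ with $\mu(C^j)\ge4m_j$. The block $C$ is *active* from level $k(C)$ onward. Before that level,
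$$\mu(C^j)/m_j\le4\rho^{\,j+1-k(C)}.\tag{6}$$

**Lemma 3.** *The number of heavy nodes with no heavy child is $\preceq M$. Moreover,*
$$Y:=\sum_s\mu(s)\sum_{j\ge u(s)-v}\delta_jd_j(s)\preceq M\kappa,\qquad\sum_s\mu(s)\delta_{j(s)-1}\preceq M\kappa.$$

*Proof.* **Nets.** Index the centers by their blocks, and start with $\mathcal N_0=\emptyset$. Let $\mathcal N_j$ be a maximal subset with pairwise distances above $\sqrt{\delta_j}$, chosen from $\mathcal N_{j-1}$ and the centers that become active at level $j$. These sets are deterministic, and a center that leaves never returns. Every active center is within $\sum_{i\le j}\sqrt{\delta_i}\le2\sqrt{\delta_j}$ of $\mathcal N_j$.

For $j<J$ and $c\in\mathcal N_j$, call $(c,j)$ *leaky* if $Q_j(c)$ meets a light node of level $j$. We first show that the number of leaky pairs is $\preceq M$.

Let $W$ be the set of states within $3\sqrt{\delta_j}$ of $c$, and let $W'$ be the set of other states within $7\sqrt{\alpha_j}$. Since $c$ is active, $\mu(W)\ge4m_j$. If $\mu(W')<m_j$ and $\mu(W\setminus Q_j(c))\le\mu(W)/4$, then Lemma 1(d) puts $Q_j(c)$ in a single node, which is heavy. Every leaky pair therefore falls into one of three cases.

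1. *Another point of $\mathcal N_j$ lies within $20\sqrt{\alpha_j}$ of $c$.* Points of $\mathcal N_{j+v+1}$ are more than $40\sqrt{\alpha_j}$ apart. So either $c$ leaves by that level or its neighbor does, and distinct survivors have distinct neighbors. Each center leaves at most once, which gives at most $2(v+1)M$ pairs.

2. *There is no such point, and $\mu(W')\ge m_j$.* At a given level these sets $W'$ are disjoint. They avoid $C^j$ for every active $C$, because such states lie within $3\sqrt{\delta_j}$ of a net point. By (4) and (6), the number of pairs is at most
$$\sum_j\frac{\mu\{s:u(s)>j\}}{m_j}+\sum_C\sum_{j<k(C)}\frac{\mu(C^j)}{m_j}=O(M).$$

3. *$\mu(W\setminus Q_j(c))>\mu(W)/4$.* By Lemma 2(a) and Markov's inequality, the expected number of such pairs is $O(M\Lambda^{-19})$.

**Terms of $Y$ with $j<u(s)$.** Fix $C$, $u$ and a level $j\in[u-v,u)$ with $j<J$. Apply Lemma 2(b) to $A=\{s\in C:u(s)=u\}$. Split the integral in (5) at $t=\log n+b=O(b)$. The covered states then contribute at most
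$$O(\mu(A)\delta_u)+\kappa e^{-\rho}$$
to $Y$. Each block has at most $v\Lambda$ pairs $(u,j)$, so these terms sum to $O(M\kappa)$ by (4). An uncovered state contributes at most $2\Lambda\mu(s)\delta_u$, and this happens with probability $O(\Lambda^{-20})$. This part of $Y$ is thus $\preceq M\kappa$.

**Terms of $Y$ with $j\ge u(s)$.** Give each $s\in C^j$ a deterministic *anchor* $c$. It is $p_C$ if $C$ is inactive, and a point of $\mathcal N_j$ within $2\sqrt{\delta_j}$ of $p_C$ otherwise. In both cases $h(p_s,c)\le3\sqrt{\delta_j}$.

Call $(s,j)$ a *miss* if $j<j(s)$ and $s\notin Q_j(c)\cap Q_{j+1}(c)$. Let $F$ be the sum of $\mu(s)\delta_j$ over all misses. A miss requires $j-v<j(s)$. That event is $\mathcal F_j$-measurable and implies $d_{j-v}(s)\ge1$. Lemma 2(a) therefore yields
$$\mathbb EF=O(R\Lambda^{-20})\,\mathbb EY.\tag{7}$$

Misses contribute at most $2\Lambda F$ to $Y$. Every other nonzero term comes from a clique of one of two kinds:

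- $Q_j(c)$ for a leaky pair, which contributes at most $3\kappa$ by (5).
- $C^j\cap Q_j(p_C)$ for an inactive block. By (5) and (6), these contribute a geometric series with sum $O(\kappa)$ per block.

Hence $Y\le Y'+2\Lambda F$ for some $Y'\preceq M\kappa$. Since $Y$ is bounded, (7) gives $\mathbb EY=O(M\kappa)$ and then $\mathbb EF=O(\Lambda^{-19}M\kappa)$. Thus $Y\preceq M\kappa$. The second displayed claim follows from (4) and
$$\delta_{j(s)-1}\le\delta_{u(s)}+\sum_{j\ge u(s)-v}\delta_jd_j(s).$$

**Heavy nodes with no heavy child.** Such a node at level $j+1$ lies inside $X_j=\{s:j<j(s)\}$. We cover $X_j$ by $(j+1)$-cliques and apply Lemma 1(c) with $y=m_{j+1}$. Summed over $j$, the contributions are as follows.

- Singletons with $u(s)>j$ contribute $O(M)$ by (4).
- Singletons for misses contribute at most $2\rho F/\kappa\preceq M$.
- The cliques $C^j\cap Q_{j+1}(p_C)$ with $j<k(C)$ contribute $O(1)$ per block by (6).
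- The clique $Q_{j+1}(c)$ contributes at most $2$ per leaky pair $(c,j)$.

The total is $\preceq M$. ∎

## Final Step: Few Intervals with Small Bias

**Pieces.** The light children of a heavy node of level $j$ are consecutive in the ordering, and they follow its heavy children. Divide them into consecutive *pieces* of mass in $[m_{j-1},2m_{j-1})$, with at most one smaller remainder. Each state $s$ lies in exactly one piece, which has level $j(s)$.

**Marked nodes.** Call a heavy node of level $j$ *plain* if it has exactly one heavy child and its light children have total mass below $m_{j-1}$.

A *witness* for a block $C$ with $k=k(C)\le J$ is a state $s_C\in C^k$ such that $\Pi_k(s_C)$ is heavy and $s_C\in Q_l(p_C)$ for all $l\in[k,J]$. We mark the following heavy nodes:

1. All nodes that are not plain, and their heavy children.
2. Every node of a level $l<J$ that is adjacent in $\Gamma_{l+1}$ to another heavy node.
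3. For each block $C$ with $k(C)\le J$, the node $\Pi_{k(C)}(s_C)$ of one witness. If $C$ has no witness, we instead mark, for every $l<J$, all heavy nodes of level $l$ that meet $Q_{l+1}(p_C)$.

Unmarked heavy nodes are plain, so they form disjoint maximal chains in the tree. On each chain, keep the pieces of the top $2v$ nodes separate and merge all the other pieces. The merged set is an interval, since a plain node consists of its heavy child followed by at most one piece. Let $\mathcal I$ be the resulting interval partition.

**Lemma 4.** $|\mathcal I|\preceq M$.

*Proof.* The number of pieces of level $j$ with mass at least $m_{j-1}$, summed over $j$, is at most $\sum_s\mu(s)\delta_{j(s)-1}/\kappa\preceq M$. By Lemma 3, the tree of heavy nodes has $\preceq M$ leaves. It therefore has $\preceq M$ branching nodes and children of branching nodes. So rule 1 marks $\preceq M$ nodes.

We claim that a closed neighborhood in $\Gamma_{l+1}$ contains at most one heavy node with a plain parent. Suppose it contains distinct heavy nodes $U$ and $U'$, and that $U$ is assigned no later than $U'$. The seed at that step has mass at least $\mu(U)+\mu(U')$. The siblings of $U$ then have total mass at least $m_l$, so its parent is not plain. This proves the claim.

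A node marked by rule 2 but not by rule 1 must therefore be adjacent to a node marked by rule 1. It is the only such node in that neighborhood, so rule 2 at most doubles the count.

For rule 3, Lemma 2(a) and Markov's inequality show that, with probability $1-O(\Lambda^{-19})$, at least half the mass of $C^k$ lies in every $Q_l(p_C)$ with $l\in[k,J]$. These states form a $k$-clique of mass at least $2m_k$, so Lemma 1(b) supplies a witness. When there is no witness, the claim shows that at most one new node per level is marked. Rule 3 thus adds $\preceq M$ marks.

Each chain has its own marked node directly below it, and each chain contributes at most $2v+1$ intervals. Each marked node has at most one remainder piece. The bound follows. ∎

**Lemma 5.** $L(\mathcal I)\preceq\rho^2RM\kappa$.

*Proof.* By (1), it suffices to exhibit a good prediction for each interval.

**Predictions for nodes and pieces.** Take the laws $f_t$ of Lemma 2(c) for the centers $p_C$. For a node $V$ of level $j\ge1$, choose $x\in V$, write $\sigma_j(x)=(t_1,\dots,t_T)$, and set
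$$f_V=\frac1T\sum_{r=1}^T\big[(1-\theta_r)p_x+\theta_rf_{t_r}\big],\qquad\theta_r=\min\Big\{1,\frac{\alpha_j}{h^2(p_x,f_{t_r})}\Big\}.$$
By convexity, $h^2(p_x,f_V)\le\alpha_j$.

At level $0$, put $q_{\{s\}}=(1-N^{-3})p_s+N^{-3}\,\mathrm{avg}_C\,p_C$. Now let $B$ be a node or piece of level $j\ge1$, contained in $V\in\Pi_j$ and composed of nodes $U$ of level $j-1$. Put
$$q_B=\frac12f_V+\frac12\sum_U\frac{\mu(U)}{\mu(B)}\,q_U .$$
Lemma 1(a) and convexity give $h^2(p_s,q_B)=O(\alpha_j)$ for all $s\in V$. Also $q_B\ge2^{-j}N^{-4}p_C\ge N^{-5}p_C$ for every $C$. Lemma 6(a) then gives the crude bound
$$KL(p_s\|q_B)\le\ell_s+O(\Lambda\alpha_j)=\ell_s+O(R\delta_{j+2v}).\tag{8}$$

**Cost of the pieces.** Fix $s$, and write $j=j(s)$ and $u=u(s)$. Let $B_l=\Pi_l(s)$ for $l<j$, and let $B_j$ be the piece containing $s$. If $j<u-2v$, then (8) gives cost $O(R\delta_u)$. Otherwise, put $i=\min\{j,u-v\}$.

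With probability $1-O(\Lambda^{-20})$, Lemma 2(c) holds at all levels in $[u-2v,u-v]$. By Lemma 1(a), $s$ and the state $x$ chosen for $\Pi_i(s)$ then share a coordinate $t_r$ with $KL(p_s\|f_{t_r})\le\rho^2R\delta_u$. Since $\delta_u\le R\alpha_i$,
$$h^2(p_x,f_{t_r})\le2(81+\rho^2\Lambda)\alpha_i\le\Lambda^2\alpha_i .$$
Thus $q_{B_i}\ge f_{t_r}/(2T\Lambda^2)$. Using Lemma 6(a) and $\alpha_i\le\delta_u$, we obtain
$$KL(p_s\|q_{B_i})=O(\rho^2R\delta_u).$$
On the exceptional event, (8) gives $O(\Lambda\delta_u)$ instead.

For $i\le l<j$ we have $\mu(B_{l+1})\le2m_l$, so $q_{B_{l+1}}\ge\frac{\mu(B_l)}{4m_l}q_{B_l}$. Apply Lemma 6(a) if $\log(m_l/\mu(B_l))\le\Lambda$, and (8) otherwise. In both cases,
$$KL(p_s\|q_{B_{l+1}})\le\max\{KL(p_s\|q_{B_l}),\ell_s\}+O(\alpha_{l+1}d_l(s)).$$
We have $\alpha_{l+1}=\rho R\delta_l$, and these steps occur only for $l\ge u-v$. Summing over states with (4) and Lemma 3, the total cost of the pieces is $\preceq\rho^2RM\kappa$.

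**Cost of merging along a chain.** Let the lowest node of the chain have level $j_0$, and let $a$ be one of its states. Write $q_j$ for the prediction of the merged piece of level $j$, where there is one. Predict with
$$q=\Big(1-\sum_j\lambda_j\Big)p_a+\sum_j\lambda_jq_j,\qquad\lambda_j=\frac{\delta_{j_0}}{2\Lambda\delta_j}.$$
There are at most $\Lambda$ terms. Hence $q\ge p_a/2$ and $h^2(p_a,q)=O(\alpha_{j_0})$.

Let $s\in C$ lie in the merged piece of level $j$. Then $h^2(p_s,q)=O(\alpha_j)$. Since $\lambda_j\ge N^{-5}$, the bound (8) also holds for $q$. Put $l=j+2v$, and note that $\Pi_l(s)$ is still on the chain. There are four cases.

1. *$l<u(s)$.* By (8), the cost is $O(R\delta_{u(s)})$. The total is $O(RM\kappa)$.

2. *$u(s)\le l<k(C)$.* By (8), the cost is $O(R\delta_{k(C)-1})$. All such states of $C$, over all chains, lie in $C^{k(C)-1}$, whose mass is below $4m_{k(C)-1}$. The total is again $O(RM\kappa)$.

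3. *$l\ge\max\{u(s),k(C)\}$ and $s\notin Q_{l+1}(p_C)$.* The event $j(s)=j$ is $\mathcal F_{l+1}$-measurable. By Lemma 2(a), (8) and Lemma 3, the expected total beyond the terms $\ell_s$ is $O(\Lambda^{-19}\rho RM\kappa)$.

4. *$l\ge\max\{u(s),k(C)\}$ and $s\in Q_{l+1}(p_C)$.* Since $\Pi_l(s)$ is unmarked, rule 3 shows that $C$ has a witness $s_C$. The heavy node $\Pi_l(s_C)$ is equal or adjacent to $\Pi_l(s)$, and rule 2 forces equality.

   Its heavy descendant $\Pi_{k(C)}(s_C)$ is marked. It therefore lies below the chain, inside the lowest node. This gives $h^2(p_a,p_C)=O(\alpha_{j_0})$. Lemma 6(b), with $\lambda=\lambda_j$ and $\theta=1/(2\Lambda)$, yields
$$KL(p_s\|q)\le KL(p_s\|q_j)+\ell_s+O(\alpha_j\log\Lambda).$$
   The first term is the cost of the piece, which is already counted. By Lemma 3, the others total $\preceq\rho R(\log\Lambda)M\kappa$.

Since $\log\Lambda\le\rho$ for large $N$, the lemma follows. ∎

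**Conclusion.** Apply Lemmas 4 and 5 to $M=N$ and to every power of two below $N$. By a union bound, with probability $1-O(\Lambda^{-2})\ge1/2$, the ordering has for each of these $M$ a partition into $O(M)$ intervals with bias
$$O(\rho^2RM\kappa)=O\big(\Lambda^{1/2+3/(2v)}\big)\,(L_M^*+1/N).$$
Rounding $M$ up extends this to every $M\le N$.

The partitions $\mathcal I_0,\dots,\mathcal I_i$ have fewer than $2^{i+1}$ cut points in total. Hence $\mathcal P_{4n}$ refines $\mathcal I_{\lceil\log_2n\rceil}$ for every $n\le|\mathcal S|$, and its bias is at most that of any partition into $n$ intervals. This proves Theorem 1. ∎

# B An Instrumental Lemma

**Lemma 6.** *Let $p,q,q'$ be laws with $q\ge\lambda q'$, where $0<\lambda\le1$.*

*(a) $KL(p\|q)\le KL(p\|q')+(9+4\log\frac1\lambda)\,h^2(p,q)$.*

*(b) Suppose also that $q\ge a/2$ for a law $a$. Then, for every law $c$ and every $\theta\in[\lambda,1]$,*
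$$KL(p\|q)\le KL(p\|q')+KL(p\|c)+\Big(18+4\log\frac1\theta\Big)h^2(p,q)+\frac{4\theta}{\lambda}h^2(a,c).$$

*Proof.* KL is the sum over bins of $\varphi(x,y)=x\log(x/y)-x+y\ge0$. Write $e=(\sqrt x-\sqrt y)^2$. If $x\le4y$, then $\varphi(x,y)\le(x-y)^2/y\le9e$. If $x>4y$, then $x\le4e$ and $y\le e$. Consequently, whenever $y\ge\lambda y'$,
$$\varphi(x,y)\le\varphi(x,y')+9e+\mathbf 1_{[x>4y]}\,x\log(1/\lambda).\tag{9}$$
Summing over bins proves (a).

For (b), first take the bins with $c(g)\le4a(g)$. There $q(g)\ge c(g)/8$, so (9) bounds the term by $\varphi(p(g),c(g))+18e$.

The other bins have total $c$-mass at most $4h^2(a,c)$. On them, apply (9) with $y'=q'(g)$ and split $\log(1/\lambda)=\log(1/\theta)+\log(\theta/\lambda)$. The first part costs at most $4e\log(1/\theta)$. For the second, $\varphi(x,z\theta/\lambda)\ge0$ implies
$$x\log(\theta/\lambda)\le\varphi(x,z)+z\theta/\lambda.$$
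Take $z=c(g)$ and sum over bins. ∎

# C Proof of Theorem 2

**The instance.** Let $w=4K$, and let $k$ be the largest power of two with $k^3\le N$. The assumption on $N$ gives $k\ge(Kw)^4$. Put $\theta=(\log k\,\log w)^{-1/2}$, so that $1/N\le\theta\le1/2$.

Fix $w$ elements of the field $\mathbb F_k$. A state is a pair $(Y,I)$, where $Y$ is one of the $k^2$ affine functions on $\mathbb F_k$ and $I$ is one of the fixed elements. Let $\mu$ be uniform on these $k^2w\le N$ states. Call $Y$ the *line* and $Z=(I,Y(I))$ the *point*. Identify the lines with the binary vectors of length $2\log_2k$.

The episode ends after one reward. With probability $\theta$, the reward encodes $Z$. Otherwise it encodes $(\omega,\langle\omega,Y\rangle\bmod2)$ for a uniform binary vector $\omega$. Distinct outcomes receive distinct reward values and bins.

Let $\nu_Y$ be the law of the second kind of outcome. These laws are at Hellinger distance $1$ from one another, and each has divergence $\log2$ from the uniform law. If $\Phi$ denotes the block of the state in an aggregation, its bias is
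$$L=\theta H(Z\mid\Phi)+(1-\theta)L',$$
where $L'$ is the bias (1) computed for the laws $\nu_Y$. Grouping by line and grouping by point give, respectively,
$$L^*_{k^2}+1/N\le2\theta\log w,\qquad L^*_{kw}+1/N\le\log2+1/N\le1.\tag{10}$$

Fix a progressive factorization. Let $\Phi$ be the block of the state in $\mathcal P_{Kk^2}$, and let $\Psi$ be its block in $\mathcal P_{Kkw}$. Since $w\le k$, $\Psi$ is a function of $\Phi$.

**Case 1: $L'(\mathcal P_{Kk^2})\ge1/16$.** Then $L(\mathcal P_{Kk^2})\ge1/32$. By (10), the ratio at $M=k^2$ is at least $\frac1{64}\sqrt{\log k/\log w}$.

**Case 2: $L'(\mathcal P_{Kk^2})<1/16$.** In each block, at most one line has its law $\nu_Y$ at distance less than $1/2$ from the block's average. States on the other lines each have divergence at least $1/4$, so they make up at most a quarter of all states. The pair $(Y,\Phi)$ therefore takes at most $Kk^2+k^2w/4=k^2w/2$ values.

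Draw $I'$ as a conditionally independent copy of $I$ given $(Y,\Phi)$, and put $Z'=(I',Y(I'))$. Each value of $(Y,\Phi)$ contributes exactly $1/(k^2w)$ to $\Pr[I=I']$, so this probability is at most $1/2$.

Two distinct points determine the line, and one point leaves $k$ possibilities. Hence $H(Y\mid Z,Z')\le\frac12\log k$. The pairs $(Z,\Psi)$ and $(Z',\Psi)$ have the same law, so
$$2\log k-\log(Kkw)\le H(Y\mid\Psi)\le2H(Z\mid\Psi)+\tfrac12\log k.$$
Since $\log(Kw)\le\frac14\log k$, this gives $H(Z\mid\Psi)\ge\frac18\log k$. By (10), the ratio at $M=kw$ is at least $\frac\theta8\log k=\frac18\sqrt{\log k/\log w}$.

In both cases $M\le N$. Finally, $\log k\ge\frac14\log N$ and $\log w\le2\log(2K)$, which proves the theorem. ∎
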